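\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title[Instrumental variables regression without moments]
{High-dimensional instrumental variables regression without moments and the effective noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\emph{Keywords}: Instrumental variables, sparsity, {\em STIV} estimator, sensitivity, heavy tails, trimming, confidence sets, minimax lower bounds.}

\begin{abstract}
The {\em STIV} confidence sets for a sparse linear model with endogenous regressors have a radius of order $\sigma\kappa^{-1}\sqrt{\log(L)/n}$, where $L$ is the number of instruments, $\kappa$ is a sensitivity and $\sigma$ is the root mean square of the noise. Their coverage requires only symmetry. We ask what the best possible $\sigma$ is. For regressors independent of the errors, it does not depend on the tails. We show that for bounded endogenous regressors it does, to an extent set by the $\ell_1$ sensitivity $\kappa_1$: it is the standard deviation of the error truncated at the typical size of a sum of $1/\kappa_1$ errors. A trimmed {\em STIV} estimator, computed by a sequence of linear programs, attains this level without knowledge of the error distribution and comes with finite sample confidence sets. A matching minimax lower bound holds for each symmetric unimodal distribution, even if it is known and the errors are independent of the instruments. Thus heavy tails never destroy the root-$n$ rate, but they can cost a power of the sparsity. For one regressor we find the exact asymptotic minimax variance. The optimal score is that of least squares in the center and that of maximum likelihood in the tails.
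\end{abstract}
\maketitle

\section{Introduction}

Let independent observations $(y_i,x_i,z_i)$ obey the structural equation
\begin{equation}\label{model}
y_i=x_i^T\beta+u_i,\qquad i=1,\dots,n.
\end{equation}
The $K$ regressors in $x_i$ may depend on $u_i$ in any way, $z_i$ is a vector of $L$ instruments, and $\beta$ has at most $s$ non-zero entries. Both $K$ and $L$ may exceed $n$. Gautier and Tsybakov (2018), henceforth GT, construct confidence sets for $\beta$ that are $\ell_p$ balls around their {\em STIV} estimator, with radius
\begin{equation}\label{stiv}
\frac{2\widehat\sigma r}{\kappa_p}\Big(1-\frac r{\kappa_1}\Big)_+^{-1}.
\end{equation}
Here $r$ is of order $\sqrt{\log(L)/n}$, the sensitivities $\kappa_p$ measure the strength of the instruments, and $\widehat\sigma$ estimates the root mean square of the noise terms $z_{li}u_i$.

In Scenario 2 of GT these terms are symmetric. Coverage then follows from the inequality of Efron (1969) and needs no moments. The radius does need them: with Cauchy errors, \eqref{stiv} does not tend to zero. If the regressors were independent of the errors, this would only be a defect of the method, since penalized median regression has the Gaussian rate whatever the tails (Belloni and Chernozhukov (2011), Wang (2013)). So what is the best noise level that can replace $\widehat\sigma$ in \eqref{stiv} when the regressors are endogenous?

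\noindent{\bf Example 1. An experiment with few compliers.}
Let $z_i=\pm1$ be randomly assigned, and suppose that $x_i$ responds to $z_i$ in a share $\lambda$ of the population. These individuals may be the ones with the largest errors. If the errors are Cauchy, the data then contain $n\lambda$ useful observations with errors of size $1/\lambda$. This suggests an accuracy of $\lambda^{-3/2}n^{-1/2}$ in place of the usual $\lambda^{-1}n^{-1/2}$. The noise level should thus depend on the strength of the instrument.

\noindent{\bf Example 2. Errors independent of the instruments.}
Suppose that the data are i.i.d.\ and $u_i$ is independent of $z_i$, with an arbitrary distribution. Differencing disjoint pairs of observations makes every noise term symmetric. So our upper bounds also apply to skewed outcomes with no moments.

We show that the heuristic of Example 1 is correct, and that in high dimensions the role of the share of compliers is played by $\kappa_1$. For an error distribution $F$ with a density and $0<\eps<1$, define $M_F(\eps)$ and $\sigma_F(\eps)$ by
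\begin{equation}\label{sigmaF}
\sigma_F^2(\eps)=\E\big[\min\{u^2,M_F^2(\eps)\}\big]=\eps M_F^2(\eps),\qquad u\sim F.
\end{equation}
The number $M_F(\eps)$ is the classical norming constant for a sum of $1/\eps$ symmetric errors. Take bounded regressors and instruments with sensitivities of order at least $\lambda s^{-1/p}$, as in Assumption 7.2 of GT. In the range of sample sizes where \eqref{stiv} is guaranteed to be finite, and under mild conditions on the dimensions, the minimax $\ell_p$ error is
\begin{equation}\label{rate}
\frac{s^{1/p}}{\lambda}\;\sigma_F\Big(\frac\lambda s\Big)\sqrt{\frac{\log (2L)}n},
\end{equation}
up to constants in front of and inside $\sigma_F$. This holds for each symmetric unimodal $F$ separately. The lower bound allows the statistician to know $F$, while the upper bound is attained by one procedure that does not use it.

The later high-dimensional procedures of Gautier and Rose (2021, 2022) and Belloni, Hansen and Newey (2022) use plain sample moments, so their error bounds or critical values also involve the root mean square of the noise. Boot and Ligtenberg (2023) use symmetry to control the size of tests with many moments. In fixed dimension, there are instrumental variables methods based on quantiles, ranks or bounded scores; see Honor\'e and Hu (2004), Chernozhukov and Hansen (2005), Imbens and Rosenbaum (2005) and S{\o}lvsten (2020). The accuracy of a method with score $\phi$ is governed by $\E[zx^T\phi'(u)]$. This matrix can vanish when $\E[zx^T]$ is well conditioned, so such methods need a different relevance condition. Hill and Renault (2010) and \v{C}\'{\i}\v{z}ek (2016) study trimmed moment equations asymptotically. Lugosi and Mendelson (2021) prove finite sample optimality of the trimmed mean under a finite variance. We are not aware of an earlier result that ties the attainable noise level to the strength of the instruments. GT (Section 7) leave minimax lower bounds for their model open, and our bound also covers errors with finite variance.

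Several devices below are borrowed. Studentizing a trimmed mean goes back to Tukey and McLaughlin (1963). The sensitivities, their certificates and the self-tuning penalty are due to GT. The saddle point argument for the exact constant is modeled on Huber (1964).

\section{Basic Definitions and Notation}\label{s:def}

We write $\E_n$ for the sample mean and $|\cdot|_p$ for the $\ell_p$ norm. The support of $\beta$ is $J(\beta)$, and $\Delta_J$ is the vector $\Delta$ with its entries outside $J$ set to zero. Since $u_i$ need not have a mean, the condition $\E[z_iu_i]=0$ is replaced by the following one.

\begin{assumption}\label{a:sym}
For each $l=1,\dots,L$, the variables $z_{li}u_i$, $i=1,\dots,n$, are independent and symmetric about zero.
\end{assumption}

We suppose that the regressors and instruments are scaled so that
\begin{equation}\label{norm}
\E_n[z_l^2x_k^2]\le1\quad\text{for all } l,k,
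\end{equation}
and we measure $\beta$ in the corresponding units. All the normalizations in GT have this property. The scaling may depend on the data, because the only random event used in Section~\ref{s:cs} is invariant under it.

Set $\Psi_n=\E_n[zx^T]$ and $C_J=\{\Delta\in\R^K:|\Delta_{J^c}|_1\le3|\Delta_J|_1\}$. For $p\in[1,\infty]$, the sensitivities of GT, with their constant $c$ equal to $1/2$, are
$$
\kappa_{p,J}=\inf\{|\Psi_n\Delta|_\infty:\ \Delta\in C_J,\ |\Delta|_p=1\}.
$$
If $|J|\le s$, every $\Delta\in C_J$ satisfies $|\Delta|_1\le4s|\Delta|_\infty$, and hence $|\Delta|_p\le(4s)^{1/p}|\Delta|_\infty$. Therefore
\begin{equation}\label{cert}
\kappa_{p,J}\ge\kappa_p(s):=(4s)^{-1/p}\min\{|\Psi_n\Delta|_\infty:\ |\Delta|_\infty=1,\ |\Delta|_1\le4s\}.
\end{equation}
The minimum is found by solving $K$ linear programs, one for each coordinate that can equal~1.

The function $M\mapsto\E[\min\{u^2/M^2,1\}]$ decreases continuously from 1 to 0, strictly once it is below 1. So \eqref{sigmaF} has a unique positive solution. As $\eps$ decreases to 0, $\sigma_F^2(\eps)$ increases to $\E[u^2]\in(0,\infty]$.

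\section{The Trimmed {\em STIV} Estimator}\label{s:est}

Fix an integer $0\le d<n/4$. For $a\in\R^n$ with ordered entries $a_{(1)}\le\dots\le a_{(n)}$, set
$$
T(a)=\frac1n\sum_{i=2d+1}^{n-2d}a_{(i)},\qquad
R(a)=\min_{|I|=d}\Big(\frac1n\sum_{i\notin I}a_i^2\Big)^{1/2}.
$$
For $b\in\R^K$, let $a_l(b)$ be the vector with entries $z_{li}(y_i-x_i^Tb)$. The trimmed moments and the trimmed noise level are
$$
m(b)=\big(T(a_l(b))\big)_{l=1}^L,\qquad \widehat\sigma(b)=\max_lR(a_l(b)).
$$
The map $m$ is not affine. Its distance from an affine map is controlled by the part of the first stage that a few observations can carry,
$$
\eta=\max_{l,k}\ \max_{|I|=2d}\ \frac2n\sum_{i\in I}|z_{li}x_{ki}|.
$$
By \eqref{norm} and the Cauchy--Schwarz inequality, $\eta\le\sqrt{8d/n}$. If all regressors and instruments lie in $[-1,1]$, then $\eta\le4d/n$.

\begin{proposition}\label{p:lin}
For all $b,b'\in\R^K$,
$$
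|m(b')-m(b)+\Psi_n(b'-b)|_\infty\le\eta|b'-b|_1,\qquad
|\widehat\sigma(b')-\widehat\sigma(b)|\le|b'-b|_1 .
$$
\end{proposition}

These bounds are deterministic and global. They allow us to linearize $m$ at any point and to let the estimator tune itself to the linearization error. For a level $\alpha\in(0,1)$, set
$$
r=2\sqrt{\frac{\log(2L/\alpha)}n},\qquad \rho=r+\eta,\qquad w(b)=|m(b)|_\infty+r\widehat\sigma(b).
$$

\begin{definition}
Let $b_0=0$. Given $b_j$, let $(b_{j+1},t_{j+1})$ be a solution of the linear program
\begin{equation}\label{lp}
\min_{b,\,t}\Big\{|b|_1+\frac t2:\ \ |m(b_j)-\Psi_n(b-b_j)|_\infty\le r\widehat\sigma(b_j)+\rho t,\ \ |b-b_j|_1\le t\Big\}.
\end{equation}
The trimmed {\em STIV} estimator $\widehat\beta$ is the first $b_j$ such that $4^{-j}w(0)\le r\widehat\sigma(b_j)$. If there is none, $\widehat\beta$ is the limit of the $b_j$, or $0$ if they do not converge.
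\end{definition}

\section{Summary of the Main Results}

Section~\ref{s:cs} gives confidence sets of the form \eqref{stiv} around $\widehat\beta$. The noise level is now the trimmed one, and the price is that $r/\kappa_1$ becomes $(r+\eta)/\kappa_1$. A fraction of the sample of order $\kappa_1^2$ can therefore be trimmed for any design, and a fraction of order $\kappa_1$ for a bounded design.

Section~\ref{s:rates} shows that, for bounded designs, this gives the rate \eqref{rate} and that no estimator does better. The table compares the orders of the two noise levels for a fixed $F$.
\begin{center}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
Errors & Root mean square, as in \eqref{stiv} & Optimal level $\sigma_F(\lambda/s)$\\ \hline
finite variance & $1$ & $1$\\
$\PP(|u|>t)\asymp t^{-2}$ & $\sqrt{\log n}$ & $\sqrt{\log(s/\lambda)}$\\
$\PP(|u|>t)\asymp t^{-a}$, $0<a<2$ & $n^{1/a-1/2}$ & $(s/\lambda)^{1/a-1/2}$\\ \hline
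\end{tabular}
\medskip
\end{center}

Section~\ref{s:exact} finds the exact asymptotic constant for one regressor. The proofs are collected in the Appendix. The numerical constants in Sections~\ref{s:cs} and~\ref{s:rates} are not optimized.

\section{Confidence Sets}\label{s:cs}

\subsection{Control of the Stochastic Part}
Efron's inequality survives trimming, up to a factor of 2 in the exponent.

\begin{proposition}\label{p:efron}
If $a_1,\dots,a_n$ are independent and symmetric, then for every $v>0$,
$$\PP\big(|T(a)|>vR(a)\big)\le2\exp(-nv^2/4).$$
\end{proposition}

Under Assumption~\ref{a:sym}, a union bound shows that the event
$$
\mathcal G=\big\{|T(a_l(\beta))|\le rR(a_l(\beta)),\ l=1,\dots,L\big\}
$$
has probability at least $1-\alpha$.

\subsection{Error Bounds}
Write $\sigma_*=\widehat\sigma(\beta)$. This is the largest root mean square of the noise terms after the $d$ largest terms have been deleted for each instrument.

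\begin{theorem}\label{t:cs}
Let $J=J(\beta)$. On the event $\mathcal G$ the following holds for all $p\in[1,\infty]$.
\begin{itemize}
\item[(i)] If $\rho<\kappa_{1,J}$, then
$$
|\widehat\beta-\beta|_p\le\frac{w(\widehat\beta)}{\kappa_{p,J}}\Big(1-\frac\rho{\kappa_{1,J}}\Big)^{-1}.
$$
The same is true with any iterate $b_j$ in place of $\widehat\beta$.
\item[(ii)] If $\rho\le\kappa_{1,J}/10$, then
$$
|\widehat\beta-\beta|_p\le\frac{5r\sigma_*}{\kappa_{p,J}},\qquad w(\widehat\beta)\le8r\sigma_*.
$$
If also $\sigma_*>0$, the algorithm stops no later than the first $j$ with $4^j\ge2w(0)/(r\sigma_*)$.
\end{itemize}
\end{theorem}

Combining (i) with \eqref{cert} gives a computable confidence set.

\begin{corollary}\label{c:cs}
Under Assumption~\ref{a:sym}, if $|J(\beta)|\le s$, then with probability at least $1-\alpha$, for all $p\in[1,\infty]$,
$$
|\widehat\beta-\beta|_p\le\widehat W_p:=\frac{w(\widehat\beta)}{\kappa_p(s)}\Big(1-\frac{r+\eta}{\kappa_1(s)}\Big)^{-1},
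$$
where $\widehat W_p=\infty$ if $r+\eta\ge\kappa_1(s)$.
\end{corollary}

As in GT, the coverage holds for every $n$, under heteroscedasticity, and for arbitrarily weak instruments.

\section{Rates of Convergence and Minimax Lower Bounds}\label{s:rates}

From now on the observations are i.i.d. Let $F$ have a density, $1\le s\le K$ and $0<\lambda\le1$. Denote by $\mathcal P(F,s,\lambda)$ the set of pairs $(\beta,P)$, where $P$ is a distribution of $(y,x,z)$, such that:
\begin{itemize}
\item[(a)] $|J(\beta)|\le s$, the error $u=y-x^T\beta$ has distribution $F$, and each $z_lu$ is symmetric;
\item[(b)] $|x|_\infty\le1$ and $|z|_\infty\le1$;
\item[(c)] $\Psi=\E[zx^T]$ satisfies $|\Psi\Delta|_\infty\ge\lambda|\Delta|_\infty$ whenever $|\Delta|_1\le4s|\Delta|_\infty$.
\end{itemize}
Condition (c) says that the population version of $\kappa_p(s)$ is at least $\lambda(4s)^{-1/p}$. Let $\mathcal P^\perp(F,s,\lambda)$ be the subclass in which $u$ is independent of $z$.

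\begin{theorem}\label{t:up}
Let $n\ge(320s/\lambda)^2\log(2KL/\alpha)$ and $d=\lfloor n\lambda/(640s)\rfloor$. For every $(\beta,P)\in\mathcal P(F,s,\lambda)$, with probability at least $1-3\alpha$, for all $p\in[1,\infty]$,
$$
|\widehat\beta-\beta|_p\le\widehat W_p\le204\,\frac{s^{1/p}}\lambda\,\sigma_F\Big(\frac\lambda{2560s}\Big)\sqrt{\frac{\log(2L/\alpha)}n}.
$$
\end{theorem}

The procedure does not use $F$, and it can be made free of $\lambda$ too. Replace $L$ by $L\log_2(2n)$ in the definition of $r$. Then, with probability at least $1-\alpha$, $\mathcal G$ holds simultaneously for all $d$ in $\{0,1,2,4,\dots\}\cap[0,n/4)$. So Corollary~\ref{c:cs} remains valid if we choose the largest such $d$ with $\eta\le\kappa_1(s)/20$. On the events used in the proof of Theorem~\ref{t:up}, this choice is at least half of the prescribed $d$, and $\sigma_*$ is non-increasing in $d$. The theorem thus carries over, with $L\log_2(2n)$ in place of $L$ and other absolute constants.

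\begin{theorem}\label{t:low}
Let $F$ have a symmetric unimodal density. Let $L\ge K$, $\lambda\le1/128$ and $n\ge(s/\lambda)\log(2K)$. For every $p\in[1,\infty]$ and every estimator $\widetilde\beta$, there is $(\beta,P)\in\mathcal P^\perp(F,s,\lambda)$ under which, with probability at least $1/4$,
$$
|\widetilde\beta-\beta|_p\ge\frac1{400}\,\frac{s^{1/p}}\lambda\,\sigma_F\Big(\frac{64\lambda}s\Big)\sqrt{\frac{\log(2K/s)}n}.
$$
\end{theorem}

Any point of a confidence set is an estimator, so this also bounds the size of confidence sets from below. Suppose that $\log(2L)=O(\log(2K/s))$, as is the case when $s\le\sqrt K$ and $L$ is polynomial in $K$. The two theorems then give \eqref{rate}. For the distributions in the table, the constants inside $\sigma_F$ do not affect the order.

If $F$ has a finite variance, $\sigma_F(64\lambda/s)$ tends to its standard deviation as $\lambda/s\to0$. The {\em STIV} rate is then optimal, including its dependence on the variance, even for a known $F$ with large or infinite Fisher information.

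If $F$ has tail index $a<2$, trimming improves the {\em STIV} bound by a factor of order $(n\lambda/s)^{1/a-1/2}$. For $a\le1$, uniformly consistent estimation in $\ell_2$ is possible if and only if
$$
n\gg s^{2/a}\lambda^{-1-2/a}\log(2L).
$$
For example, with Cauchy errors and a constant $\lambda$, the optimal $\ell_2$ rate is $s\sqrt{\log(2L)/n}$. It exceeds the Gaussian rate by a factor $\sqrt s$.

We do not determine the minimax rate when $L<K$, when $n$ is below the range of Theorem~\ref{t:up}, or for unbounded designs.

\section{Further Results: The Exact Constant for One Regressor}\label{s:exact}

Let $K=L=s=1$, so that (c) reads $|\E[zx]|\ge\lambda$. We fix $F$ and $\lambda\in(0,1)$ and let $n\to\infty$.

\begin{assumption}\label{a:f}
The density $f$ of $F$ is even, positive and continuous. On $(0,\infty)$ it is differentiable, the score $\psi=-f'/f$ is non-negative and Lipschitz, and $\psi(u)/u$ is non-increasing.
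\end{assumption}

This covers the Gaussian, logistic, Laplace and all Student distributions. For $\theta>0$, set
$$
\phi_\theta(u)={\rm sign}(u)\min\{\theta|u|,\psi(|u|)\}.
$$
Since $\E[|u|\psi(|u|)]=1$, the concave function $\theta\mapsto\E[u\phi_\theta(u)]$ increases continuously from 0 to 1, strictly while it is below 1. Define $\theta$ and $I_F(\lambda)$ by
\begin{equation}\label{info}
\E[u\phi_\theta(u)]=\lambda,\qquad I_F(\lambda)=\E[\phi_\theta(u)^2].
\end{equation}
Note that $0<I_F(\lambda)\le\theta\lambda$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{t:exact}
Under Assumption~\ref{a:f}, for every $t>0$,
$$
\lim_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{(\beta,P)\in\mathcal P^\perp(F,1,\lambda)}
\PP\big(\sqrt n\,|\widetilde\beta-\beta|>t\big)=2\Phi\big(-t\sqrt{I_F(\lambda)}\big).
$$
The limit is attained by one Newton step for the equation $\E_n[z\phi_\theta(y-xb)]=0$, started from a zero of the trimmed moment $m$.
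\end{theorem}

The minimax variance is thus $1/I_F(\lambda)$. Unlike $\widehat\beta$, the estimator that attains it uses $f$. Its score is linear in the center and equals the maximum likelihood score in the tails. For Laplace errors it is Huber's function.

As $\lambda\to1$, $I_F(\lambda)$ tends to the Fisher information of $f$. If the variance is finite, then $\lambda^2/I_F(\lambda)\to\E[u^2]$ as $\lambda\to0$, because $\phi_\theta(u)/\theta\to u$. So the bound moves from that of maximum likelihood to that of the linear instrumental variables estimator as the instrument weakens.

For standard Cauchy errors, write $\theta=2/(1+M^2)$. As $M\to\infty$, \eqref{info} gives $\lambda\sim8/(\pi M)$ and $I_F(\lambda)\sim32/(3\pi M^3)$. Hence
$$
\frac1{I_F(\lambda)}\sim\frac{48}{\pi^2\lambda^3}\qquad\text{as }\lambda\to0,
$$
which is the exact form of the heuristic in Example 1.

\section{Appendix}

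\subsection{Properties of the Trimmed Moments}\

\noindent{\bf Proof of Proposition \ref{p:lin}.}
Let $H(a)=\max_{|I|=2d}\sum_{i\in I}a_i$. Then $nT(a)=\sum_ia_i-H(a)+H(-a)$. For $v\in\R^n$ we have $|H(a+v)-H(a)|\le\max_{|I|=2d}\sum_{i\in I}|v_i|$, so
$$
\Big|T(a+v)-T(a)-\frac1n\sum_iv_i\Big|\le\frac2n\max_{|I|=2d}\sum_{i\in I}|v_i|.
$$
Take $a=a_l(b)$ and $v_i=-z_{li}x_i^T(b'-b)$. The right side is at most $\eta|b'-b|_1$, which proves the first bound. Next, $\sqrt nR(a)$ is the Euclidean distance from $a$ to the set of vectors with at most $d$ non-zero entries. Hence $|R(a+v)-R(a)|\le|v|_2/\sqrt n\le|b'-b|_1$ by \eqref{norm}.\hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{p:efron}.}
Condition on $|a_1|,\dots,|a_n|$. This fixes $R(a)$, and the signs are independent and uniform. Let $\tau$ be the $(2d+1)$th largest $|a_i|$. At most $2d$ entries lie outside $[-\tau,\tau]$, so clipping all entries to this interval does not change $T(a)$. Among the terms kept in $R(a)$, those of ranks $d+1,\dots,2d$ in absolute value are at least $\tau^2$. Therefore
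$$
\sum_i\min\{a_i^2,\tau^2\}\le d\tau^2+nR(a)^2\le2nR(a)^2.
$$
If $R(a)=0$, then $T(a)=0$ and there is nothing to prove.

When one entry of a vector changes by $h$, all order statistics move in the same direction and their total change is $h$. So flipping the $i$th sign changes $nT(a)$ by at most $c_i=2\min\{|a_i|,\tau\}$. Since $T$ is odd, it has conditional mean zero. The bounded differences inequality (McDiarmid (1989)) bounds the conditional probability of $|nT(a)|>t$ by $2\exp(-2t^2/\sum_ic_i^2)$. Take $t=nvR(a)$ and use $\sum_ic_i^2\le8nR(a)^2$.\hfill$\square$

\begin{lemma}\label{l:noise}
Let $d\ge1$, let $u_1,\dots,u_n$ be i.i.d.\ with distribution $F$, and let $|z_{li}|\le1$. Then $\sigma_*\le\sqrt2\,\sigma_F(d/(2n))$ with probability at least $1-e^{-d/6}$.
\end{lemma}

\noindent{\bf Proof.}
Let $M=M_F(d/(2n))$ and $S=\sum_i\min\{u_i^2/M^2,1\}$. Then $\E[S]=d/2$, and Chernoff's inequality gives $\PP(S>d)\le e^{-d/6}$. If $S\le d$, at most $d$ errors exceed $M$ in absolute value. Deleting them, we get $n\sigma_*^2\le M^2S\le M^2d=2n\sigma_F^2(d/(2n))$.\hfill$\square$

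\subsection{Proofs}\

\noindent{\bf Proof of Theorem \ref{t:cs}.}
On $\mathcal G$ we have $|m(\beta)|_\infty\le r\sigma_*$. Set $\delta_j=|b_j-\beta|_1$ and $e_j=|\Psi_n(b_j-\beta)|_\infty$. By Proposition~\ref{p:lin},
\begin{equation}\label{feas}
|m(b_j)-\Psi_n(\beta-b_j)|_\infty\le r\sigma_*+\eta\delta_j\le r\widehat\sigma(b_j)+\rho\delta_j .
\end{equation}
Thus $(\beta,\delta_j)$ is feasible in \eqref{lp}. Let $\Delta=b_{j+1}-\beta$. The constraint $t_{j+1}\ge|b_{j+1}-b_j|_1$ and optimality give
\begin{equation}\label{opt}
-|\Delta|_1\le t_{j+1}-\delta_j\le2(|\beta|_1-|b_{j+1}|_1)\le2(|\Delta_J|_1-|\Delta_{J^c}|_1).
\end{equation}
Comparing the two ends shows that $\Delta\in C_J$. Also $b_0-\beta\in C_J$, and $C_J$ is closed. Hence all $b_j-\beta$, and $\widehat\beta-\beta$, lie in $C_J$.

For any $b$ with $b-\beta\in C_J$, Proposition~\ref{p:lin} yields
\begin{equation}\label{post}
|\Psi_n(b-\beta)|_\infty\le w(b)+\rho|b-\beta|_1\le w(b)+\frac\rho{\kappa_{1,J}}|\Psi_n(b-\beta)|_\infty .
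\end{equation}
This and the definition of $\kappa_{p,J}$ prove (i).

Now let $\rho\le\kappa_{1,J}/10$, so that $\rho\delta_j\le e_j/10$. By \eqref{opt}, $t_{j+1}\le\delta_j+2\delta_{j+1}$. Adding the first inequality of \eqref{feas} to the constraint satisfied by $b_{j+1}$, we obtain
$$
e_{j+1}\le r\sigma_*+\eta\delta_j+r\widehat\sigma(b_j)+\rho t_{j+1}
\le2r\sigma_*+2\rho(\delta_j+\delta_{j+1})\le2r\sigma_*+\frac{e_j+e_{j+1}}5 .
$$
So $e_{j+1}\le\frac52r\sigma_*+e_j/4$. Since $e_0\le\frac{10}9w(0)$ by \eqref{post},
\begin{equation}\label{geom}
e_j\le\frac{10}3r\sigma_*+\frac{10}9\,4^{-j}w(0).
\end{equation}
If the algorithm stops at step $j$, then $4^{-j}w(0)\le r\widehat\sigma(b_j)\le r\sigma_*+e_j/10$, and \eqref{geom} gives $e_j\le5r\sigma_*$. This proves the $\ell_p$ bound. Proposition~\ref{p:lin} also gives $w(b_j)\le2r\sigma_*+e_j+\rho\delta_j\le8r\sigma_*$.

If $4^{-j}w(0)\le r\sigma_*/2$, then $e_j\le4r\sigma_*$ by \eqref{geom}. Hence $\delta_j\le0.4\sigma_*$ and $\widehat\sigma(b_j)\ge0.6\sigma_*$, so the stopping rule is met. Finally, if $\sigma_*=0$ and the rule is never met, \eqref{geom} shows that $b_j\to\beta$. Then $\widehat\beta=\beta$ and $w(\widehat\beta)=0$.\hfill$\square$

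\medskip
\noindent{\bf Proof of Theorem \ref{t:up}.}
By Hoeffding's inequality, all entries of $\Psi_n-\Psi$ are at most $\lambda/(8s)$ in absolute value, except with probability $2KL\exp(-n\lambda^2/(128s^2))\le\alpha$. On this event (c) gives
$$
\kappa_p(s)\ge\frac\lambda2(4s)^{-1/p}\ge\frac{\lambda}{8s^{1/p}} .
$$
The conditions on $n$ and $d$ imply that $r$ and $\eta$ are at most $\lambda/(160s)$, so $\rho\le\kappa_1(s)/10$. They also imply $d\ge n\lambda/(1280s)\ge6\log(1/\alpha)$. By Lemma~\ref{l:noise}, $\sigma_*\le\sqrt2\,\sigma_F(\lambda/(2560s))$ except with probability $\alpha$. On these two events and $\mathcal G$, Theorem~\ref{t:cs} gives $|\widehat\beta-\beta|_p\le\widehat W_p\le9r\sigma_*/\kappa_p(s)$. The result follows since $9\cdot2\cdot\sqrt2\cdot8<204$.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{t:low}.}
We divide the regressors into blocks. The contrasts within a block will be well identified. The sum over a block will respond to its instrument only for individuals who tend to have large errors.

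\smallskip
\emph{Step 1: the scales.}
By Khinchine's theorem (Feller (1971), Section V.9), $F$ is the distribution of $A\xi$, where $A>0$ and $\xi$ is uniform on $[-1,1]$ and independent of $A$. Set $\eps=64\lambda/s\le1/2$ and $M=M_F(\eps)$. Since $A\ge|A\xi|$, we have $\E[\min\{A^2/M^2,1\}]\ge\eps$. Choose $\gamma\in(0,1]$ such that
$$
g=\gamma\min\{A^2/M^2,1\}
$$
has mean $\eps$. Set
$$
N=\lfloor K/s\rfloor,\qquad \tau=\frac M4\sqrt{\frac{\log(N+1)}{n\eps}},\qquad \delta=\frac{\tau g}A .
$$
The condition on $n$ gives $\tau\le M/4$. As $g/A\le1/M$ and $g/A^2\le1/M^2$,
\begin{equation}\label{delta}
0\le\delta\le\frac14,\qquad \E[\delta^2]\le\frac{\tau^2\eps}{M^2}=\frac{\log(N+1)}{16n}.
\end{equation}

\emph{Step 2: the distributions.}
Let $q(v)=(1/2-|v|)_+$. Under $Q_0$, take $A$, $\xi$ and uniform signs $e_1,\dots,e_K,\zeta_1,\dots,\zeta_N$, all independent. Given these, let $D_1,\dots,D_N$ be independent Bernoulli variables with mean $q(\xi)$. For $j=1,\dots,N$ define
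\begin{equation}\label{lr}
\frac{dQ_j}{dQ_0}=1+(1-D_j)\frac{q(\xi)-q(\xi+\delta\zeta_j)}{1-q(\xi)} .
\end{equation}
This ratio lies in $[1/2,3/2]$. Its conditional mean given $(A,e,\zeta)$ is 1, because $q$ and its shift are both supported in $[-1,1]$. So $Q_j$ is a probability measure, and $(A,e,\zeta)$ has the same distribution under all $Q_j$.

The observation is a fixed function of these variables. Let $S_1,\dots,S_N$ be disjoint subsets of $\{1,\dots,K\}$ of size $s$. Let $k_j$ be the first element of $S_j$, and $\bar e_j$ the average of $e_k$ over $S_j$. Put $y=A\xi$ and, for $k\in S_j$,
$$
x_k=\frac{e_k-\bar e_j}4+\frac{gD_j\zeta_j}2,\qquad
z_k=\begin{cases}\zeta_j&\text{if }k=k_j,\\ (e_k-e_{k_j})/2&\text{otherwise.}\end{cases}
$$
Put $x_k=z_k=e_k$ for the remaining $k\le K$, and $z_l=z_1$ for $l>K$. Condition (b) holds. The parameters are $\beta^{(0)}=0$ and $\beta^{(j)}=(2\tau/s){\bf 1}_{S_j}$.

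\smallskip
\emph{Step 3: the errors.}
Under $Q_0$, $y$ has distribution $F$ and is independent of $z$. For $j\ge1$ we have $y-x^T\beta^{(j)}=Av$ with $v=\xi-\delta\zeta_jD_j$. Under $Q_j$, given $(A,e,\zeta)$, the sub-density of $v$ on $[-1,1]$ is
$$
\tfrac12\,q(v+\delta\zeta_j)\ \text{ on }\{D_j=1\},\qquad \tfrac12\big(1-q(v+\delta\zeta_j)\big)\ \text{ on }\{D_j=0\}.
$$
These add up to $1/2$. Hence $v$ is uniform and independent of $(A,e,\zeta)$. The error therefore has distribution $F$ and is independent of $z$, which gives (a).

\smallskip
\emph{Step 4: the sensitivity.}
Fix $j\in\{0,\dots,N\}$ and $\Delta\in\R^K$, and let $\bar\Delta_h$ be the average of $\Delta$ over $S_h$. Under $Q_j$, each $e_k$, and each $\zeta_h$ with $h\ne j$, is independent of all the other latent variables. Consequently
$$
(\Psi\Delta)_{k_h}=\frac s2\,\E_{Q_j}[gD_h]\,\bar\Delta_h,\qquad
(\Psi\Delta)_k=\frac{\Delta_k-\Delta_{k_h}}8\quad\text{for }k\in S_h\setminus\{k_h\},
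$$
and $(\Psi\Delta)_k=\Delta_k$ outside the blocks. Now $\E_{Q_j}[gD_h]\ge\E_{Q_0}[gD_h]/2=\eps/16$, so the coefficient of $\bar\Delta_h$ is at least $2\lambda$. For $k\in S_h$,
$$
|\Delta_k|\le|\Delta_k-\bar\Delta_h|+|\bar\Delta_h|\le\Big(16+\frac1{2\lambda}\Big)|\Psi\Delta|_\infty\le\frac{|\Psi\Delta|_\infty}\lambda .
$$
Thus (c) holds, in fact for all $\Delta\in\R^K$.

\smallskip
\emph{Step 5: testing.}
We have $1-q\ge1/2$ and $\int(q(v)-q(v\pm\delta))^2dv\le\delta^2\int q'^2=\delta^2$. So \eqref{lr} gives $\chi^2(Q_j,Q_0)\le\E[\delta^2]$. By \eqref{delta}, the likelihood ratio of $n$ independent copies has second moment at most $(N+1)^{1/16}$ under $Q_0^n$.

The events $B_j=\{|\widetilde\beta-\beta^{(j)}|_p<\tau s^{1/p-1}\}$, $j=0,\dots,N$, are disjoint. So $Q_0^n(B_j)\le1/(N+1)$ for some $j$. For this $j$, the Cauchy--Schwarz inequality gives
$$
Q_j^n(B_j)\le(N+1)^{-15/32}\le2^{-15/32}<3/4.
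$$
Finally, $M=\sigma_F(\eps)/\sqrt\eps$ and $(N+1)^2\ge2K/s$, so
$$
\frac\tau s=\frac{\sigma_F(\eps)}{256\lambda}\sqrt{\frac{\log(N+1)}n}\ge\frac{\sigma_F(\eps)}{400\lambda}\sqrt{\frac{\log(2K/s)}n}.
$$
This proves the theorem.\hfill$\square$

\medskip
\noindent{\bf Remark.}
In this construction $x^T\beta^{(j)}=0$ for most individuals, but the bound does not rest on that. Draw $y$ from $F$, with density $f$, and draw $z$ as above, independently. In each block $S_j$ propose independent signs for the regressors. Keep them with probability $\min\{1,f(y-x^T\beta^{(j)})/f(y)\}$, and otherwise set the block to zero. This is a Metropolis step, so $y-x^T\beta^{(j)}$ has distribution $F$ for every $j$. Mixing this distribution in equal parts with each hypothesis halves $\Psi$ and does not increase the $\chi^2$ divergence, so the bound persists with other constants. A block is rejected with probability at most $f(0)|\beta^{(j)}|_2$. When this is small, each block varies freely in nearly half of the population. That variation is of no use because it is endogenous.

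\medskip
\noindent{\bf Proof of Theorem \ref{t:exact}.}
Write $\phi=\phi_\theta$ and $I=I_F(\lambda)$.

\smallskip
\emph{Step 1: the saddle point.}
The function $\phi$ is odd and Lipschitz. On $(0,\infty)$ the ratio $\phi(u)/u$ is non-increasing and at most $\theta$, so $\phi'\le\theta$ almost everywhere. Set
$$
h_\theta(u)=\int_{|u|}^\infty\phi_\theta(v)f(v)\,dv,\qquad h=h_\theta .
$$
Since $0\le\phi f\le-f'$ on $(0,\infty)$, we have $0\le h\le f$. By Fubini's theorem, $\int h=\E[u\phi(u)]=\lambda$ and $\int\phi'h=I$.

The set $\{u>0:\psi(u)<\theta u\}$ is a half-line or is empty. On it $\phi=\psi$, and hence $h=f$. On the rest of $(0,\infty)$, $\phi'=\theta$ almost everywhere. Thus $(\theta-\phi')f=(\theta-\phi')h$ almost everywhere. If $|zx|\le1$ and $\E[zx]\ge\lambda$, then
$$
\E[zx\phi'(u)]=\theta\E[zx]-\E[zx(\theta-\phi'(u))]\ge\theta\lambda-\int(\theta-\phi')f=\int\phi'h=I.
$$
Changing the sign of $z$ if necessary, we conclude that $\Gamma=\E[zx\phi'(u)]$ satisfies
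\begin{equation}\label{jac}
|\Gamma|\ge I\qquad\text{throughout }\mathcal P^\perp(F,1,\lambda).
\end{equation}

\emph{Step 2: the upper bound.}
All stochastic orders in this step are uniform over the class. Take $d=\lfloor\lambda n/16\rfloor$, so that $\eta\le\lambda/4$. With probability tending to one, $|\Psi_n|\ge\lambda/2$. By Proposition~\ref{p:lin}, $m$ then has a unique zero $\bar\beta$, and $|\bar\beta-\beta|\le4|m(\beta)|/\lambda$. By Proposition~\ref{p:efron} and Lemma~\ref{l:noise}, this is $O_P(n^{-1/2})$. Define
$$
G(b)=\E_n[z\phi(y-xb)],\qquad \widehat\Gamma=\sqrt n\,\{G(\bar\beta)-G(\bar\beta+n^{-1/2})\},\qquad
\check\beta=\bar\beta+G(\bar\beta)/\widehat\Gamma,
$$
with $\check\beta=0$ when this is undefined. Let
$$
\omega(u,\delta)=\sup_{0<|v|\le\delta}\Big|\frac{\phi(u+v)-\phi(u)}v-\phi'(u)\Big| .
$$
It is bounded and tends to zero with $\delta$ for almost every $u$. So $\E[\omega(u,\delta)]\to0$, and this expectation depends only on $F$. For every fixed $B$,
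$$
\sup_{|v|\le B}\Big|\sqrt n\,\{G(\beta+v/\sqrt n)-G(\beta)\}+v\,\E_n[zx\phi'(u)]\Big|\le B\,\E_n[\omega(u,B/\sqrt n)]=o_P(1).
$$
Also $\E_n[zx\phi'(u)]=\Gamma+o_P(1)$, since the summands are bounded. Using \eqref{jac}, we get $\widehat\Gamma=\Gamma+o_P(1)$ and
$$
\sqrt n(\check\beta-\beta)=\sqrt n\,G(\beta)/\Gamma+o_P(1).
$$
The summands $z_i\phi(u_i)$ of $G(\beta)$ are centered and are dominated by $|\phi(u_i)|$, whose distribution is fixed and has second moment $I$. Lindeberg's theorem thus applies along any sequence in the class. Every subsequential limit of $\sqrt n(\check\beta-\beta)$ is centered normal with variance at most $I/I^2=1/I$. This proves the upper bound.

\smallskip
\emph{Step 3: the lower bound.}
Fix $\theta'>\theta$. Then $\int h_{\theta'}>\lambda$, so for small $c>0$ the function $H=(h_{\theta'}-c)_+$ has $\int H>\lambda$. It is Lipschitz, has compact support, and satisfies $H\le f$ and $|H'|\le|\phi_{\theta'}|f$.

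Under $P_0$, let $z$ be a uniform sign and let $y$ have density $f$, independently. Given these, let $x=z$ with probability $H(y)/f(y)$, and $x=0$ otherwise. Given $z$, the variable $y-bx$ has density
$$
f_{bz}(u)=f(u)-H(u)+H(u+bz).
$$
As $f$ is bounded below on compact sets, $f_{bz}/f=1+O(|b|)$ uniformly. For small $|b|$ define
$$
\frac{dP_b}{dP_0}=\frac{f(y-bx)}{f_{bz}(y-bx)} .
$$
Under $P_b$, $z$ is a uniform sign, and $y-bx$ has density $f$ and is independent of $z$. Moreover $\E_{P_b}[zx]=(1+O(|b|))\int H\ge\lambda$ for small $|b|$. Hence $(b,P_b)\in\mathcal P^\perp(F,1,\lambda)$.

As $b\to0$, the ratio $(dP_b/dP_0-1)/b$ is bounded and converges almost surely to $-zH'(y)/f(y)$. So the family $(P_b)$ is differentiable in quadratic mean at 0, with Fisher information
$$
0<I_0=\int\frac{H'^2}f\le\E[\phi_{\theta'}(u)^2].
$$
For such a family, the local asymptotic minimax theorem (van der Vaart (1998), Theorem 8.11) states that the limiting maximal risk of any sequence of estimators, for a bowl-shaped loss in $\sqrt n(\widetilde\beta-b)$, is at least the expected loss under $N(0,1/I_0)$. For the loss ${\bf 1}\{|\cdot|>t\}$ this is $2\Phi(-t\sqrt{I_0})$. Finally, let $\theta'\downarrow\theta$. Then $\E[\phi_{\theta'}(u)^2]\to I$ by dominated convergence, and the lower bound follows.\hfill$\square$

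\end{document}
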